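# Convergence and Divergence of the Expansion of Moments on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines whether the expansion of moments for mean and covariance propagation converges as its order $n$ tends to infinity. We consider diffusions on a connected matrix Lie group that start at the identity and have state-independent coefficients. With zero drift, the propagated covariance converges for every constant noise matrix if and only if the group is nilpotent. On a simply connected nilpotent group it is exact at a finite order. On every non-nilpotent group, some noise matrix makes it unbounded in $n$ on every time interval, and on $SE(2)$ every nonsingular noise matrix does so. For isotropic unit noise on $SO(3)$, we solve the truncated equations at all orders in terms of Bernoulli polynomials. The resulting variance has exponentially small relative error up to time $(1-\varepsilon)8\pi^2/n$, and it first becomes negative at time $(8\pi^2+o(1))/n$.

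**Index Terms**—Uncertainty propagation, matrix Lie group, moment closure, nilpotent group, Bernoulli polynomials

## I. Introduction

The uncertainty of a pose or an attitude is commonly described by a mean on a Lie group and a covariance in exponential coordinates. Their evolution generally involves moments of all orders. Ye, Jayaraman, and Chirikjian [1] derive this hierarchy and close it by an *expansion of moments*, which expands each integrand in a Taylor series and discards the moments above a chosen order. They work out the second-order formula, explain how to continue to higher orders, and leave the truncation error aside. We ask on which groups raising the order leads to the correct answer.

Previous work on Lie groups fixes the order. Second-order formulas appear in [1]–[3], and fourth-order formulas for composing poses appear in [4], [5], with small-noise remainder estimates in [5]. In contrast, we fix the noise and let the order grow.

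Outside this setting there are results that suggest convergence. Without noise or re-centering, the same truncation is Carleman linearization, which converges exponentially for short times [6], [7]. For diffusions on a torus, several closures of the Fourier moments converge under regularity and small-oscillation assumptions [8]. On the other hand, experiments with a different closure in Euclidean space show that a higher order can cause an earlier blow-up [9]. The general closure problem is reviewed in [10].

This paper contributes a classification and a sharp time limit. For driftless diffusions started at the identity, the expansion converges for every constant noise matrix exactly when the Lie algebra is nilpotent. Restricting to a short time interval does not help on any other group, even when the exponential map is a global diffeomorphism. For isotropic noise on $SO(3)$, we find the exact exponential rate of the truncation remainder. It shows that the order-$n$ equations remain accurate for a time inversely proportional to $n$, with an explicit constant.

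Several ingredients are classical. The nilpotent case uses an invariant space of polynomials, as in the theory of polynomial processes [11], and the triangular structure of nilpotent means [12]. The zeros of Bernoulli polynomials are known to accumulate on Szegő-type curves [13]. Our local analysis of them follows the error-function limit of Newman and Rivlin [14] for sections of the exponential series. To our knowledge, the divergence theorems, the link between the closure and Bernoulli polynomials, and the time limit are new.

Section II defines the expansion, Section III gives the classification, Section IV treats rotational Brownian motion, and Section V concludes. The longer proofs are in the Appendix.

## II. Background

### A. Moment equations

Let $G$ be a connected matrix Lie group, and identify its Lie algebra $\mathcal G$ with $\mathbb R^N$ by the operations $\vee$ and $\wedge$. Consider the Stratonovich equation

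$$
(dg\,g^{-1})^\vee=h\,dt+H\circ dW,\qquad g(0)=e, \tag{1}
$$

where $h$ and $H$ do not depend on $g$. The matrix $H$ may have any number of columns. The group-theoretic mean $\mu$ and covariance $\Sigma$ are defined by $\mathbb E x=0$ and $\Sigma=\mathbb E\,xx^T$, where $x=\log^\vee(g\mu^{-1})$.

The inverse Jacobians are the power series

$$
J_l^{-1}(x)=\frac{ad_x}{e^{ad_x}-\mathbb I},\qquad J_r^{-1}(x)=J_l^{-1}(x)+ad_x .
$$

Differentiation along left and right multiplication by $\exp(tv^\wedge)$ gives

$$
D^l_v=(J_l^{-1}v)\cdot\nabla,\qquad D^r_v=(J_r^{-1}v)\cdot\nabla .
$$

Put $L=\frac12\sum_k(D^l_{He_k})^2$, which depends only on $HH^T$. With $\omega=(\dot\mu\mu^{-1})^\vee$, the hierarchy of [1] reads

$$
\frac{d\langle p\rangle}{dt}=\big\langle (L+D^l_h-D^r_\omega)p\big\rangle,\qquad
\omega=\langle J_r^{-1}\rangle^{-1}\langle Lx+J_l^{-1}h\rangle . \tag{2}
$$

While $\langle J_r^{-1}\rangle$ is invertible, the second equation is equivalent to $\langle x\rangle\equiv0$.

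### B. The expansion of order $n$

Let $\mathcal P_n$ be the polynomials of degree at most $n$, where $n\ge2$, and let $\Pi_n$ be Taylor truncation at that degree. The *expansion of order $n$* is the system (2) for a linear functional $\langle\cdot\rangle$ on $\mathcal P_n$, closed by the rule

$$
\langle f\rangle\doteq\langle\Pi_nf\rangle .
$$

Initially $\langle p\rangle=p(0)$ and $\mu=e$. Its outputs are $\mu_n(t)$ and $\Sigma_n(t)=\langle xx^T\rangle$.

For constant coefficients the solution is unique and analytic near $t=0$. We continue $\Sigma_n$ analytically along $t>0$ as far as possible, and set $\|\Sigma_n(t)\|=\infty$ from there on. Thus a removable singularity in (2) is not counted as a failure.

**Lemma 1.** *Let $h=0$, let $H$ be constant, and let $\varphi:\mathcal G\to\mathcal G'$ be a Lie algebra homomorphism. Near $t=0$, the expansion on $\mathcal G'$ with noise matrix $\varphi H$ satisfies $\omega'=\varphi\omega$ and $\Sigma_n'=\varphi\Sigma_n\varphi^T$.*

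*Proof.* Since $\varphi\,ad_x=ad_{\varphi x}\varphi$, both derivatives obey $D_v(p\circ\varphi)=(D_{\varphi v}p)\circ\varphi$. Composition with $\varphi$ also commutes with $\Pi_n$. Hence $p\mapsto\langle p\circ\varphi\rangle$ solves the first equation of (2) with $\varphi H$ and $\varphi\omega$. Its first moments vanish, so it solves the second equation near $t=0$. Uniqueness gives the claim. ∎

In particular, $\omega$ is fixed by every automorphism that preserves $HH^T$. When $h=\omega=0$, the expansion is linear:

$$
\langle p\rangle=(e^{tL_n}p)(0),\qquad L_n\doteq\Pi_nL|_{\mathcal P_n}. \tag{3}
$$

Below, $C$ and $\delta$ denote positive constants that are independent of $n$ and may change from line to line. A hat on a function denotes its Laplace transform in time.

## III. Convergence of the Expansion on Matrix Lie Groups

We first show that the expansion terminates on nilpotent groups. We then prove divergence on the smallest non-nilpotent solvable algebras, and pass to general groups by Lemma 1.

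### A. Nilpotent groups

**Theorem 1.** *Let $G$ be simply connected and nilpotent of class $c$, and let $h(t)$ and $H(t)$ be continuous. If $n\ge\max(2,2c-2)$, the expansion exists for all $t\ge0$, and $\mu_n=\mu$ and $\Sigma_n=\Sigma$.*

*Proof.* See Appendix A. ∎

For example, the second-order expansion is exact on the Heisenberg group.

### B. Solvable models

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $a\in\mathbb K$ be nonzero. Denote by $\mathfrak s_a$ the real Lie algebra $\mathbb R\times\mathbb K$ with bracket

$$
[(\theta,v),(\theta',v')]=\big(0,\;a(\theta v'-\theta'v)\big).
$$

For $\mathbb K=\mathbb R$ this is the affine algebra of the line. For imaginary $a$ it is $\mathfrak{se}(2)$.

**Theorem 2.** *On $\mathfrak s_a$, let $h=0$, and let $H$ be constant, of rank at least two, with a nonzero $\theta$-row. For every $0\le T'<T$ there is $\delta>0$ such that*

$$
\sup_{T'\le t\le T}\|\Sigma_n(t)\|\ge(\delta n)^{n/2}\quad\text{for infinitely many }n. \tag{4}
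$$

We begin with a normalization. After multiplying $H$ on the right by an orthogonal matrix, only its first column has a nonzero $\theta$-component. Take that column as a new basis vector, which rescales $a$, and rescale $v$. The columns become $(1,0),(0,v_1),\dots,(0,v_q)$ with $\sum|v_j|^2=1$.

Lemma 1, applied to $(\theta,v)\mapsto\theta$ and to $(\theta,v)\mapsto(\theta,-v)$, shows that $\omega=0$. So it suffices to study

$$
V_n(t)\doteq\langle|v|^2\rangle=(e^{tL_n}|v|^2)(0).
$$

Introduce a local coordinate $z$ by

$$
\exp\begin{pmatrix}a\theta&v\\0&0\end{pmatrix}=\begin{pmatrix}e^{a\theta}&e^{a\theta}z\\0&1\end{pmatrix}.
$$

In the coordinates $(\theta,z)$, the noise fields are $\partial_\theta$ and the $z$-derivatives along $e^{-a\theta}v_j$. Moreover $|v|^2=w(\theta)|z|^2$, where

$$
w(\theta)=\frac{a\theta}{1-e^{-a\theta}}\,\frac{\bar a\theta}{1-e^{-\bar a\theta}},\qquad
w(-\theta)=e^{-(a+\bar a)\theta}w(\theta). \tag{5}
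$$

For functions $\phi$ and $\psi$ of $\theta$, it follows that

$$
L(|v|^2\phi+\psi)=|v|^2A\phi+w(-\theta)\phi+\tfrac12\psi'',\qquad A\phi\doteq\frac{(w\phi)''}{2w}. \tag{6}
$$

Hence $L_n$ preserves the polynomials $|v|^2\phi+\psi$ with $\deg\phi\le n-2$ and $\deg\psi\le n$. Its characteristic polynomial on this space is $s^{n+1}\chi_n(s)$, where $\chi_n$ is that of $\Pi_{n-2}A$.

The proof of Theorem 2 rests on three lemmas, proved in Appendices B–D. The first limits the number of large eigenvalues. The second shows that successive orders separate rapidly at $t=0$. The third carries this separation to any time interval.

**Lemma 2.** *The roots of $\chi_n$, with multiplicity, satisfy $\prod_j\max(1,|s_j|)\le C^n$.*

**Lemma 3.** *For $n=2m\ge4$, the derivatives of $\Delta_n=V_n-V_{n-1}$ of orders $0,\dots,m$ vanish at $t=0$. For infinitely many such $n$, we have $|\Delta_n^{(m+1)}(0)|\ge(\delta n)^n$.*

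**Lemma 4.** *Fix $C_0>1$ and $0\le T'<T$. Suppose $P(d/dt)f=0$, where $P$ is monic of degree at most $4n$ and its roots satisfy $\prod_j\max(1,|s_j|)\le C_0^n$. Suppose also that $f$ vanishes to order at least $k$ at zero, where $n/2\le k\le n$. Then, for large $n$,*

$$
|f^{(k)}(0)|\le C^nn^k\max_{[T',T]}|f|,
$$

*where $C$ depends only on $C_0,T',T$.*

*Proof of Theorem 2.* The polynomial $s^{2n+1}\chi_n\chi_{n-1}$ has degree $4n-2$ and annihilates $\Delta_n$. By Lemma 2, we may apply Lemma 4 with $k=n/2+1$. Lemma 3 then gives $\max_{[T',T]}|\Delta_n|\ge(\delta n)^{n/2}$ for infinitely many $n$. One of $V_n$ and $V_{n-1}$ is at least half as large. ∎

### C. The classification

**Theorem 3.** *If $\mathcal G$ is not nilpotent, there is a constant $H$ of rank at most three such that, with $h=0$, the bound (4) holds on every interval $[T',T]$. For this $H$, we have $\limsup_n\|\Sigma_n(t)\|=\infty$ on a dense set of times.*

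*Consequently, for $h=0$ the following are equivalent:*

1. *$\mathcal G$ is nilpotent.*
2. *For every constant $H$, the function $\Sigma_n$ is finite for all $t\geq0$ and independent of $n$ for large $n$.*
3. *For every constant $H$, the sequence $\Sigma_n(t)$ converges pointwise on some time interval of positive length.*

*Proof.* We first find a subalgebra of $\mathcal G$ that maps onto $\mathfrak{so}(3)$ or onto some $\mathfrak s_a$.

If $\mathcal G$ is not solvable, a Levi subalgebra contains $\mathfrak{so}(3)$ or $\mathfrak{sl}(2,\mathbb R)$. The latter contains the affine algebra of the line.

If $\mathcal G$ is solvable, Engel's theorem gives an $X$ for which $ad_X$ has an eigenvalue $a\ne0$. This eigenvalue occurs on an abelian quotient $\mathcal G^{(j)}/\mathcal G^{(j+1)}$ of the derived series. Choose an invariant real line or plane there on which $ad_X$ acts as multiplication by $a$, and let $\mathcal U$ be its preimage. Then $\mathbb RX+\mathcal U$ is a subalgebra, and its quotient by $\mathcal G^{(j+1)}$ is $\mathfrak s_a$.

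Take isotropic noise on $\mathfrak{so}(3)$, or the columns $(1,0)$ and $(0,1)$ on $\mathfrak s_a$, and lift the columns to the subalgebra. Apply Lemma 1 to the inclusion and to the quotient map. The covariance of the model is then a fixed linear function of $\Sigma_n$ near zero, and by analyticity wherever $\Sigma_n$ is finite. So (4) follows from Theorem 2 or from Corollary 5.1 below.

By (3), the model covariances are continuous for all $t$. If they were pointwise bounded on an interval, Baire's theorem would make them uniformly bounded on a subinterval, contradicting (4). This gives the dense set of times.

Finally, $\Sigma_n$ depends only on the Lie algebra. Thus Theorem 1 gives (1)⇒(2), the implication (2)⇒(3) is immediate, and the first part gives (3)⇒(1). ∎

**Corollary 3.1.** *With $h=0$ and constant $H$, the bound (4) holds in the following cases:*

1. *$G=SE(2)$ or $G=\mathrm{Sol}$, and $HH^T$ is nonsingular. Here $\mathrm{Sol}=\mathbb R\ltimes\mathbb R^2$, with action $\operatorname{diag}(e^\theta,e^{-\theta})$.*
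2. *$G=SO(3)$, $SE(3)$, or $SO(3)\times\mathbb R^3$, and the rotational block of $HH^T$ is a positive multiple of the identity.*

*Proof.* In the first case, $\mathcal G$ has a quotient $\mathfrak s_a$ on which the noise is nonsingular. In the second, it has the quotient $\mathfrak{so}(3)$ with isotropic noise. Apply Lemma 1 with Theorem 2 or Corollary 5.1. ∎

The group $\mathrm{Sol}$ is unimodular, and its exponential map is a diffeomorphism. So divergence can occur even when the distribution never leaves the coordinate chart.

## IV. Expansion of Moments for Rotational Brownian Motion

In this section $G=SO(3)$, with the cross product as bracket, $h=0$, and $H=\mathbb I$. For $H=b\mathbb I$, replace $t$ by $b^2t$. Rotational symmetry gives $\omega=0$ and $\Sigma_n=\frac13S_n\mathbb I$. On functions of $r=|x|$,

$$
L=\tfrac12\big(\partial_r^2+\cot(r/2)\,\partial_r\big),\qquad S_n(t)=(e^{tL_n}r^2)(0).
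$$

Only even powers of $r$ occur, so $S_{2m+1}=S_{2m}$. We take $n=2m$ and put $\nu=n+3$.

### A. Solution at every order

The functions

$$
\phi_s(r)=\frac{\sin\lambda r}{2\lambda\sin(r/2)}=\sum_{k\ge0}p_k(s)r^{2k},\qquad s=\frac18-\frac{\lambda^2}2,
$$

satisfy $L\phi_s=s\phi_s$ and $\phi_s(0)=1$. The generating function of the Bernoulli polynomials gives

$$
p_k(s)=\frac{(-1)^kB_{2k+1}(\frac12+\lambda)}{\lambda\,(2k+1)!},
$$

which has degree exactly $k$ in $s$. Define $\Lambda f=3f'(0)-\frac14f''(0)$ for functions of $s$. Since $\Lambda f=-2\,\partial_\lambda^2(\lambda f)$ at $\lambda=\frac12$,

$$
\Lambda\phi_s=r^2,\qquad \Lambda e^{ts}=3t-\tfrac14t^2. \tag{7}
$$

We use the classical formula (cf. [15])

$$
\mathbb Ef=e^{t/8}\int_{\mathbb R}f(r)\,\frac{2r\sin(r/2)}{t}\,\frac{e^{-r^2/2t}}{\sqrt{2\pi t}}\,dr,
$$

where $f$ is a continuous function of the rotation angle, extended evenly and $2\pi$-periodically. To check it, note that the right side sends $\phi_s$ to $e^{ts}$, and that the normalized characters are among the $\phi_s$.

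By (7), the right side sends $r^2$ to $3t-t^2/4$. The squared rotation angle differs from $r^2$ only for $|r|>\pi$. So the true variance $S=\operatorname{tr}\Sigma$ about the mean $e$ satisfies

$$
S(t)=3t-\tfrac14t^2+O(e^{-1/t}),\qquad t\to0. \tag{8}
$$

Accordingly, we write

$$
S_n(t)=3t-\tfrac14t^2+R_n(t).
$$

Let $\gamma(u)=\pi u/\sin\pi u$, and let $F(y)$ be the coefficient of $u^\nu$ in $\gamma(u)\sinh yu$.

**Theorem 4.** *For even $n\ge2$, the eigenvalues of $L_n$ on radial polynomials are the numbers $x(1-x)/2$, where $x$ is a zero of $B_{n+3}(x)/(x-\frac12)$. If $y_0>0$ exceeds the real parts of all zeros of $F$, then*

$$
R_n(t)=\frac{64\pi^2\zeta(n+2)\,e^{t/8}}{2\pi i}\int_{y_0-i\infty}^{y_0+i\infty}\frac{y^2}{(y^2+\pi^2)^2}\,\frac{e^{ty^2/8\pi^2}}{F(y)}\,dy, \tag{9}
$$

*where $\zeta$ is the Riemann zeta function.*

*Proof.* Put $p=p_{m+1}$ and $\Phi_s=\Pi_n\phi_s$. Since $Lr^{2k}=k(2k+1)r^{2k-2}+O(r^{2k})$, truncating $L\phi_z=z\phi_z$ gives

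$$
(s-L_n)\Phi_z=(s-z)\Phi_z+(m+1)(2m+3)\,p(z)\,r^{n}. \tag{10}
$$

If $p(s)=0$, then $\Phi_s$ is an eigenvector. If $p(s)\ne0$, the range of $s-L_n$ contains $r^n$, and hence every $\Phi_z$ with $z\ne s$. These span the radial polynomials in $\mathcal P_n$. This proves the first assertion.

Apply $(s-L_n)^{-1}$ to (10) and evaluate at zero, first for $z=s$ and then for general $z$. This yields

$$
\big((s-L_n)^{-1}\Phi_z\big)(0)=\frac{1-p(z)/p(s)}{s-z}.
$$

We have $p(0)=0$ because $\phi_0=1$, and $\Lambda p=0$ by (7). Applying $\Lambda$ in the variable $z$ therefore gives

$$
\hat S_n(s)=\frac3{s^2}-\frac1{2s^3}+\frac{p'(0)}{2s^2p(s)}.
$$

Now set $r=2\pi u$ and $\lambda=iy/2\pi$. Then $s=(y^2+\pi^2)/8\pi^2$ and $\phi_s=\gamma(u)\sinh(yu)/(yu)$, so

$$
(2\pi)^{n+2}p(s)=F(y)/y .
$$

The number $F'(i\pi)$ is the coefficient of $u^{n+2}$ in $\pi u\cot\pi u$, which is $-2\zeta(n+2)$. Hence $(2\pi)^{n+2}p'(0)=8\zeta(n+2)$, and

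$$
\hat R_n(s)=\frac{4\zeta(n+2)\,y}{s^2F(y)}.
$$

The line $\operatorname{Re}y=y_0$ maps to a parabola that encloses all poles. Laplace inversion along it gives (9). ∎

For $n=2$ the nonzero eigenvalue is $-1/6$, and $\dot S_2=3-S_2/6$ agrees with the second-order formula of [1]. For $n=4$ the nonzero eigenvalues are $-\frac14\pm\frac{i}{4\sqrt3}$. Neither case reveals the instability at high order.

### B. The time limit

Define

$$
\tau=\frac{\nu t}{8\pi^2},\qquad
I(\tau)=\min_{\sigma\ge1}(\tau\sigma^2-1-\log\sigma)=
\begin{cases}\frac12\log(2\tau/e),&0<\tau\le\frac12,\\[2pt] \tau-1,&\tau\ge\frac12.\end{cases}
$$

The function $I$ is continuous and increasing, and it changes sign at $\tau=1$.

**Theorem 5.** *For unit isotropic noise on $SO(3)$ and large even $n$, the following hold.*

1. *For all $t>0$, we have $|R_n(t)|\le Ce^{t/8+\nu I(\tau)}$.*
2. *Fix $\tau_0>\frac12$. For every $t$ with $\tau\ge\tau_0$, the function $R_n$ takes both a positive and a negative value on $[t,t+C\nu^{-3/2}]$ of modulus at least $\exp\big(\nu(\tau-1)-C\tau\sqrt\nu\big)$. Here $C$ depends only on $\tau_0$.*
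3. *For every fixed $\tau>0$,*
$$
\lim_{n\to\infty}\frac1\nu\log\max_{0\le t\le8\pi^2\tau/\nu}|R_n(t)|=I(\tau).
$$

*Proof.* See Appendix E. ∎

**Corollary 5.1.** *In the same setting, for each $0<\varepsilon<1$ there is $\delta>0$ such that, for large $n$,*

$$
\left|\frac{S_n(t)}{S(t)}-1\right|\le e^{-\delta n}\qquad\text{for }0<t\le(1-\varepsilon)\frac{8\pi^2}{n}.
$$

*Moreover,*

$$
\inf\{t>0:S_n(t)<0\}=\frac{8\pi^2+o(1)}{n},
$$

*and for every $0\le T'<T$,*

$$
\lim_{n\to\infty}\frac1{n^2}\log\max_{[T',T]}|S_n|=\frac{T}{8\pi^2}.
$$

*Proof.* For $\tau\le1$ we have $e^{2I(\tau)}\le C\tau$. So part 1 gives $|R_n(t)|/t\le C\nu e^{(\nu-2)I(\tau)}$, and the first assertion follows from (8). In particular, $S_n$ is positive on that range. Part 2 at $\tau=1+\varepsilon$ produces an exponentially large negative value, which proves the second assertion. The third follows from part 1, and from part 2 at $t=T-C\nu^{-3/2}$. ∎

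For a given small $t$, the exponent in part 1 is least at $n\approx4\pi^2/t$, where $R_n=O(e^{-2\pi^2/t})$. The expansion breaks down at twice this order.

### C. Gaussian evaluation of the higher moments

An alternative suggested in [1] is to compute the higher moments from the covariance by the Gaussian formulas. This also fails as the order grows.

**Proposition 1.** *For unit isotropic noise on $SO(3)$, expand the covariance equation to order $n=2m$ and evaluate its moments under $\mathcal N(0,\Sigma)$. The resulting variance satisfies $0\le\tilde S_n(t)\le12\pi^2e/n$ for all $t$. It therefore tends to zero uniformly.*

*Proof.* By symmetry the mean stays at the identity and the covariance is scalar. We have

$$
Lr^2=1+r\cot(r/2)=3-4\sum_{k\ge1}\zeta(2k)(r/2\pi)^{2k}.
$$

The Gaussian moments are $\mathbb Er^{2k}=(2k+1)!!\,(\tilde S_n/3)^k$, so

$$
\frac{d\tilde S_n}{dt}=3-4\sum_{k=1}^m\zeta(2k)(2k+1)!!\Big(\frac{\tilde S_n}{12\pi^2}\Big)^k.
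$$

The right side is positive at zero. Since $(2m+1)!!\ge(n/e)^m$, it is negative at $12\pi^2e/n$. ∎

## V. Conclusion

For driftless diffusions started at the identity, the expansion of moments converges for all constant noise matrices precisely on nilpotent groups. For isotropic noise of intensity $b^2$ on $SO(3)$, high orders are very accurate while $nb^2t$ stays below a fixed fraction of $8\pi^2$, and they produce negative variances just beyond that value. These results are compatible with the good low-order performance reported in [1]. They show that the order must be chosen together with the propagation time.

Two cases are not settled here. One is whether divergence occurs whenever the noise directions generate a non-nilpotent algebra, which includes anisotropic noise on $SO(3)$. The other is state-dependent drift, which includes the rigid-body example of [1].

## Appendix

### A. Proof of Theorem 1

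Let $\mathcal G_1=\mathcal G$ and $\mathcal G_{j+1}=[\mathcal G,\mathcal G_j]$, and choose a basis adapted to this series. Give a coordinate weight $j$ if its basis vector lies in $\mathcal G_j\setminus\mathcal G_{j+1}$. Let $\mathcal W_k\subseteq\mathcal P_k$ be the polynomials of weighted degree at most $k$, with $\mathcal W_k=0$ for $k<0$. Truncation preserves each $\mathcal W_k$.

Since $[\mathcal G_i,\mathcal G_j]\subseteq\mathcal G_{i+j}$, an entry of $J_l^{-1}$ or $J_r^{-1}$ in a row of weight $i$ and a column of weight $j$ belongs to $\mathcal W_{i-j}$. The diagonal blocks are identities. Thus

$$
D^l_v\mathcal W_k,\ D^r_v\mathcal W_k\subseteq\mathcal W_{k-j}\qquad(v\in\mathcal G_j). \tag{11}
$$

It also follows that $\langle J_r^{-1}\rangle$ is always unipotent and that $h-\omega\in\mathcal G_2$.

The components of $\omega$ of weight at most $j$ are polynomials in the moments on $\mathcal W_{j-1}$. By (11), the derivatives of the moments on $\mathcal W_j$ involve only these quantities. Successive integration therefore solves the system for all time.

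Set $\mathcal Q=\mathcal P_2+\mathcal W_{2c-2}\subseteq\mathcal P_n$, and write

$$
L+D^l_h-D^r_\omega=(L+D^r_{h-\omega})-[x,h]\cdot\nabla .
$$

The first term maps $\mathcal Q\subseteq\mathcal W_{2c}$ into $\mathcal W_{2c-2}$. The second preserves both $\mathcal P_2$ and $\mathcal W_{2c-2}$. Hence $\mathcal Q$ is invariant, and truncation does not alter the equations on $\mathcal Q$.

The process $k=g\mu_n^{-1}$ satisfies

$$
dk=(h\,dt+H\circ dW)^\wedge k-k\omega^\wedge dt .
$$

Its exponential coordinates solve a triangular polynomial system, so they have moments of all orders. By Itô's formula, $p\mapsto\mathbb E\,p(\log^\vee k)$ solves the same linear equations on $\mathcal Q$ as $\langle\cdot\rangle$, with the same initial value. The two functionals agree, so $\mu_n$ is a mean and $\Sigma_n$ is its covariance.

The mean is unique. Indeed, each coordinate of $\mathbb E\log^\vee(g\mu^{-1})$ is minus that coordinate of $\log^\vee\mu$, plus a function of its coordinates of lower weight. ∎

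### B. Proof of Lemma 2

Let $q_k(\lambda)$ be the $k$th derivative of $e^{\lambda\theta}/w(\theta)$ at zero. By (5),

$$
q_k(\lambda)=\int_0^1\!\!\int_0^1(\lambda-a\sigma-\bar a\sigma')^k\,d\sigma\,d\sigma' .
$$

So $q_k$ is monic of degree $k$, and $|q_k(\lambda)|\le(|\lambda|+2|a|)^k$.

On polynomials $\phi(\theta)$ of degree at most $n$, consider the maps

$$
\begin{aligned}
T_1\phi&=\big(\Pi_{n-2}(s-A)\phi,\ \phi(0),\ \phi'(0)\big),\\
T_2\phi&=\big(\Pi_{n-2}(s-A)\phi,\ \phi^{(n-1)}(0),\ \phi^{(n)}(0)\big).
\end{aligned}
$$

After reordering its rows, $T_1$ is triangular with a nonzero determinant independent of $s$. The determinant of $T_2$ is a nonzero constant times $\chi_n(s)$.

The ratio $\det T_2/\det T_1$ can be computed on the kernel of the common first component. For $s=\lambda^2/2\ne0$, this kernel is spanned by $\Pi_n(e^{\pm\lambda\theta}/w)$, whose Wronskian at zero is $-2\lambda$. Fixing the constant by the leading coefficient gives

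$$
\chi_n(\lambda^2/2)=\frac{(-1)^n}{2^n\lambda}\big[q_{n-1}(\lambda)q_n(-\lambda)-q_{n-1}(-\lambda)q_n(\lambda)\big].
$$

Thus $|\chi_n|\le C^n$ on $|s|=1$, and Jensen's formula proves the lemma. ∎

### C. Proof of Lemma 3

Split $L$ into homogeneous parts. Each lowers the degree by at most two, and the part that lowers it by two is

$$
L^\flat=\tfrac12\partial_\theta^2+\tfrac12\sum_j\partial_{v_j}^2 ,
$$

where $\partial_{v_j}$ is the $v$-derivative along $v_j$.

The number $V_n^{(j)}(0)=(L_n^j|v|^2)(0)$ is a sum over sequences of degrees that go from $2$ to $0$ in $j$ steps without exceeding $n$. Only sequences that reach $n$ contribute to $\Delta_n^{(j)}(0)$. There are none for $j\le m$. For $j=m+1$ the only one is $2,n,n-2,\dots,0$.

Put $Y=w''/w$. By (6), we have $L|v|^2=w(-\theta)+\frac12|v|^2Y$. Therefore

$$
\begin{aligned}
\Delta_n^{(m+1)}(0)&=\big((L^\flat)^mL|v|^2\big)(0)\\
&=2^{-m}\big(w^{(n)}(0)+mY^{(n-2)}(0)\big)=2^{-m}\Psi^{(n-2)}(0),
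\end{aligned}
$$

where $\Psi$ is the even part of $w''+Y+\frac12\theta Y'$. By the Cauchy–Hadamard formula, it suffices to show that $\Psi$ has a pole.

Let $\theta_1=2\pi i/a$ and $\eta=\bar a\theta_1$, so that $|\eta|=2\pi$. By (5), the ratio $w(-\theta)/w(\theta)$ equals $e^{-\eta}$ at $\theta_1$.

If $e^\eta=1$, the even part of $w$ has a double pole at $\theta_1$, and its second derivative has a pole of order four. The terms involving $Y$ have poles of order at most three, so $\Psi$ has a pole.

If $e^\eta\ne1$, both $w(\theta)$ and $w(-\theta)$ have simple poles at $\theta_1$. The even part of $w$ has residue $\frac12\theta_1\eta\coth(\eta/2)$, and the even part of $Y$ has leading term $2(\theta-\theta_1)^{-2}$. The coefficient of $(\theta-\theta_1)^{-3}$ in $\Psi$ is therefore

$$
\theta_1\big(\eta\coth(\eta/2)-2\big)=4\theta_1\eta^2\sum_{k\ge1}\frac1{\eta^2+4\pi^2k^2}.
$$

If $\eta^2$ is not real, the terms of the sum have nonzero imaginary parts of the same sign. If $\eta^2$ is real, then $\eta^2=4\pi^2$, because $e^\eta\ne1$, and all terms are positive. In both cases the coefficient is nonzero. ∎

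### D. Proof of Lemma 4

Take a smooth function $\varrho$ that equals $0$ for $t\le T'$ and $1$ for $t\ge T$, with $|\varrho^{(j)}|\le(Cn)^j$ for $0\le j\le4n$. This is the standard Ehrenpreis cutoff. It is obtained by convolving a smooth step with $4n$ box kernels of width $(T-T')/8n$.

Let $d=\deg P$, and define the entire function

$$
Q(s)=\int_{T'}^Tf(t)\,P(-\partial_t)\big[\varrho(t)e^{-st}\big]\,dt .
$$

Since $P(-\partial_t)[\varrho e^{-st}]=e^{-st}\prod_j(s-s_j-\partial_t)\varrho$, on the circle $|s|=2n$ we have

$$
|Q(s)|\le Te^{2nT}\prod_j(Cn+|s_j|)\max_{[T',T]}|f|\le C^nn^d\max_{[T',T]}|f|. \tag{12}
$$

For large $\operatorname{Re}s$, integrate $P(\partial_t)f=0$ against $\varrho e^{-st}$ by parts. This gives

$$
Q(s)+P(s)\int_T^\infty f(t)e^{-st}\,dt=0,
$$

so $\hat f+Q/P$ is entire.

Write $P=P_1P_2$ with monic factors, where $P_2$ contains the $\ell$ roots of modulus greater than $n$. Then $n^\ell\le C_0^n$, so $\ell\le k$ for large $n$. The rational function $s^{k-\ell}P_2\hat f$ has all its poles in $|s|\le n$, and it equals $f^{(k)}(0)/s+O(s^{-2})$ at infinity. Hence

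$$
f^{(k)}(0)=-\frac1{2\pi i}\oint_{|s|=2n}\frac{s^{k-\ell}Q(s)}{P_1(s)}\,ds .
$$

On this circle $|P_1|\ge n^{d-\ell}$, and (12) completes the proof. ∎

### E. Proof of Theorem 5

*1) Asymptotics of the denominator.* Write $\gamma(u)=\sum\gamma_ku^{2k}$. The function $(1-u^2)\gamma(u)$ is analytic and zero-free for $|u|<2$, and it equals $2$ at $u=1$. So $\gamma_k-\gamma_{k-1}=O(3^{-k})$ and $\gamma_k\to2$. With $u=\nu/y$,

$$
F(y)=\frac{y^\nu}{\nu!}U(y),\qquad U(y)=\sum_{k\ge0}\gamma_kc_ku^{2k},\qquad c_k=\prod_{j=0}^{2k-1}\Big(1-\frac j\nu\Big).
$$

Here $0\le c_k\le e^{-k^2/\nu}$, and $c_k=0$ for $2k>\nu$. View the sum as a Riemann sum in $x=2k/\sqrt\nu$. Dominated convergence gives, locally uniformly in $\xi\in\mathbb C$,

$$
\frac{U(\nu+\sqrt\nu\,\xi)}{\sqrt\nu}\longrightarrow M(\xi)\doteq\int_0^\infty e^{-\xi x-x^2/2}\,dx . \tag{13}
$$

Fix $K\ge0$ and let $\Omega_K=\{\operatorname{Re}y\ge\nu-K\sqrt\nu\}$. We claim that there is $K'$ such that, for large $\nu$,

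$$
|(1-u^2)U(y)|\ge\delta\qquad\text{if }y\in\Omega_K\text{ and }|y-\nu|\ge K'\sqrt\nu . \tag{14}
$$

In $\Omega_K$ we have $|u|\le e^{2K/\sqrt\nu}$. Put $\gamma_{-1}=0$, $d_0=0$, and $d_k=\gamma_{k-1}(c_k-c_{k-1})$. Then

$$
(1-u^2)U=\sum_k(\gamma_k-\gamma_{k-1})c_ku^{2k}+\sum_kd_ku^{2k}.
$$

The first sum converges uniformly on $|u|\le3/2$ to $(1-u^2)\gamma(u)$, so it is bounded away from zero.

For the second sum, write $c_k=(1-\epsilon_k)c_{k-1}$. For $k\le\nu$ we have $\epsilon_k=O(k/\nu)$ and $\epsilon_k-\epsilon_{k-1}=O(1/\nu)$. Hence

$$
|d_k-d_{k-1}|\le C(\nu^{-1}+k^2\nu^{-2})\,e^{-(k-2)^2/\nu},
$$

and summation by parts gives

$$
\Big|(1-u^2)\sum_kd_ku^{2k}\Big|\le\sum_{k\ge1}|d_k-d_{k-1}|\,e^{4Kk/\sqrt\nu}\le\frac{C_K}{\sqrt\nu}.
$$

In the region (14) we have $\operatorname{Re}u>0$, so $|1-u^2|\ge|1-u|\ge K'/(2\sqrt\nu)$. The second sum is therefore at most $2C_K/K'$ in modulus. Taking $K'$ large proves (14).

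*2) Zeros of the limit.* We need four facts about $M$.

- It has no zeros with $\operatorname{Re}\xi\ge0$. For $\operatorname{Re}\xi>0$ we have $M(\xi)=\mathbb E(\xi+iZ)^{-1}$ with $Z$ standard normal, so $\operatorname{Re}M>0$. On the imaginary axis, $\operatorname{Re}M(\xi)=\sqrt{\pi/2}\,e^{\xi^2/2}>0$.
- Its zeros are nonreal and simple. Indeed, $M>0$ on $\mathbb R$, and $M'=\xi M-1$.
- It has a zero. Otherwise, being entire of order at most two, it would be the exponential of a polynomial. This contradicts $\xi M(\xi)\to1$ as $\xi\to+\infty$.
- It has finitely many zeros with $\operatorname{Re}\xi\ge-K$. By (13) and (14), $|2\xi M(\xi)|\ge\delta$ there whenever $|\xi|\ge K'$.

*3) The upper bound.* Up to the positive factor $64\pi^2\zeta(n+2)e^{t/8}$, formula (9) is

$$
\frac1{2\pi i}\int\frac{y^2}{(y^2+\pi^2)^2}\,\frac{\nu!\,e^{\tau y^2/\nu}}{y^\nu U(y)}\,dy . \tag{15}
$$

Suppose $|U|\ge\delta$ on the line $\operatorname{Re}y=\sigma\nu$, where $\sigma\ge\frac12$. The modulus of the first factor has integral $O(1/\nu)$. By Stirling's formula, the integral over that line is at most

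$$
C\exp\big(\nu(\tau\sigma^2-1-\log\sigma)\big) \tag{16}
$$

in modulus. By (13), (14), and the first fact above, $|U|\ge\delta$ throughout $\Omega_0$. Every $\sigma\ge1$ is therefore allowed, and minimizing (16) proves part 1.

*4) Oscillation for $\tau>1/2$.* Choose $K$ so that $M$ has zeros in $\operatorname{Re}\xi>-K$ and none on $\operatorname{Re}\xi=-K$. Call these zeros $\xi_1,\dots,\xi_\ell$. By (13), (14), and Hurwitz's theorem, for large $\nu$ the zeros of $U$ in $\Omega_K$ are simple points

$$
y_j=\nu+\sqrt\nu\,(\xi_j+o(1)),\qquad U'(y_j)\to-1,
$$

and $|U|\ge\delta$ on the boundary line of $\Omega_K$.

Move the contour in (15) to that line. Uniformly for $\tau\ge\tau_0$, the residues $\rho_j$ at the points $y_j$ satisfy

$$
\log|\rho_j|=\nu(\tau-1)+(2\tau-1)\sqrt\nu\,\big(\operatorname{Re}\xi_j+o(1)\big). \tag{17}
$$

The logarithm of the bound (16) for the remaining integral has the same form, with $-K$ in place of $\operatorname{Re}\xi_j$. That bound is therefore $o(\rho)$, where $\rho=\max_j|\rho_j|$.

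Replace $\tau$ by $\tau+x/\sqrt\nu$, with $x\ge0$ bounded. Then (15) becomes

$$
e^{\sqrt\nu x}\Big(\sum_j\rho_je^{2\xi_jx}+o(\rho)\Big), \tag{18}
$$

uniformly in $x$. The sum is real, because its terms occur in conjugate pairs.

Let $\kappa$ be the convolution of the $\ell$ functions

$$
e^{-2x\operatorname{Re}\xi_j}\,\mathbf 1_{[0,\,\pi/|\operatorname{Im}\xi_j|]}(x).
$$

It is nonnegative, nonzero, and supported in a fixed interval $[0,X]$. It also satisfies $\int\kappa(x)e^{2\xi_jx}dx=0$ for each $j$. So every nonzero real combination of the functions $e^{2\xi_jx}$ takes both signs on $[0,X]$.

The coefficient vectors of real combinations with largest modulus one form a compact set. Hence the sum in (18) takes a value at least $\delta\rho$ and a value at most $-\delta\rho$ on $[0,X]$. This interval corresponds to a time interval of length $8\pi^2X\nu^{-3/2}$. Together with (17), this proves part 2.

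*5) Sharpness of the rate.* The upper bound in part 3 follows from part 1. For $\tau>\frac12$, the lower bound follows from part 2 applied at values slightly below $\tau$.

For fixed $\tau<\frac12$, take $\sigma=(2\tau)^{-1/2}>1$ and $y=\sigma\nu+i\sqrt\nu\,x$ in (15). The factor $e^{\tau y^2/\nu}y^{-\nu}$, divided by its value at $x=0$, tends to $e^{-2\tau x^2}$ and is bounded in modulus by $e^{-\tau x^2}$. Also $U(y)\to\gamma(1/\sigma)>0$ and $|U|\ge\delta$. Dominated convergence gives

$$
R_n(8\pi^2\tau/\nu)\sim C_\tau\,\nu^{-1}e^{\nu I(\tau)},\qquad C_\tau>0 .
$$

The case $\tau=\frac12$ follows from the monotonicity of the maximum and the continuity of $I$. ∎

## References

[1] J. Ye, A. S. Jayaraman, and G. S. Chirikjian, "Uncertainty propagation on unimodular matrix Lie groups," arXiv:2312.03348, 2023.

[2] A. S. Jayaraman, J. Ye, and G. S. Chirikjian, "A Lie-theoretic approach to propagating uncertainty jointly in attitude and angular momentum," arXiv:2309.03112, 2023.

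[3] Y. Wang and G. S. Chirikjian, "Nonparametric second-order theory of error propagation on motion groups," *Int. J. Robot. Res.*, vol. 27, 2008.

[4] T. D. Barfoot and P. T. Furgale, "Associating uncertainty with three-dimensional poses for use in estimation problems," *IEEE Trans. Robot.*, vol. 30, no. 3, pp. 679–693, 2014.

[5] X. M. C. Zhu, "Higher-order uncertainty propagation for correlated poses on matrix Lie groups," arXiv:2612.08074, 2026.

[6] M. Forets and A. Pouly, "Explicit error bounds for Carleman linearization," arXiv:1711.02552, 2017.

[7] A. Amini, C. Zheng, Q. Sun, and N. Motee, "Carleman linearization of nonlinear systems and its finite-section approximations," arXiv:2207.07755, 2022.

[8] G. Bal, S. Ma, S. Zhang, and Z. Zhang, "Convergence analysis of a recursive polynomial chaos moment closure for stochastic differential equations on the torus," arXiv:2612.30245, 2026.

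[9] K. Iwasaki, A. Bloch, T. Lee, and M. Ghaffari, "The score Kalman filter," arXiv:2605.16644, 2026.

[10] C. Kuehn, "Moment closure—a brief review," in *Control of Self-Organizing Nonlinear Systems*, pp. 253–271, 2016.

[11] C. Cuchiero, M. Keller-Ressel, and J. Teichmann, "Polynomial processes and their applications to mathematical finance," *Finance Stoch.*, vol. 16, 2012.

[12] M. Clausel, J. Diehl, R. Mignot, L. Schmitz, N. Sugiura, and K. Usevich, "The barycenter in free nilpotent Lie groups and its application to iterated-integrals signatures," arXiv:2305.18996, 2023.

[13] R. P. Boyer and W. M. Y. Goh, "Appell polynomials and their zero attractors," *Contemp. Math.*, vol. 517, pp. 69–96, 2010.

[14] D. J. Newman and T. J. Rivlin, "The zeros of the partial sums of the exponential function," *J. Approx. Theory*, vol. 5, 1972.

[15] L. Schulman, "A path integral for spin," *Phys. Rev.*, vol. 176, 1968.
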